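# Adaptive ML API Selection for Conditionally Independent Labels: Logarithmic Budget Overhead for Any Number of Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

Users of multi-label prediction APIs can gain accuracy by buying several predictions and combining them. FrugalMCT does this efficiently with one add-on API per input. The best strategy, however, may call many of the $K$ APIs, choosing each in light of earlier answers, and its state space is exponential in both $K$ and the number of labels $L$. We show how to compete with that strategy in polynomial time.

We assume a known model in which labels are independent given the input. The APIs' outputs on a label are independent given a hidden state with $M$ values, which permits correlated errors. With expected budget $B$, our Jaccard loss is at most $1+\gamma$ times the least loss attainable with budget $\Omega(\gamma^2B/(M^2\log(MK/\epsilon)))$, plus $\epsilon$. This overhead does not depend on $L$, the label frequencies, the prices or the noise levels. Against strategies that make $r$ calls on average, $K$ can be replaced by $r\log K\log L$.

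For fixed $M$ and $\gamma$, the factor $\log(K/\epsilon)$ is optimal in the worst case unless $\mathrm{NP}\subseteq\mathrm{BPP}$. Under the randomized Exponential Time Hypothesis, no polylogarithmic overhead is possible with $\gamma=0$, or when the labels share a single hidden bit.

## 1 Introduction

Machine learning as a service (MLaaS) providers sell image tags, recognized text and named entities at a fixed price per call. One call gives evidence about every label in a large vocabulary, and different APIs are reliable on different labels. A user must decide, input by input, which evidence is worth buying.

Chen, Zaharia and Zou (2022) introduced FrugalMCT for this task. It runs a base service, picks at most one add-on API, and merges the two label sets. Its computation avoids the exponential dependence on the number of labels in FrugalML (Chen et al., 2020). Its guarantee compares estimated accuracies among strategies with one add-on and a fixed combiner.

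Better strategies can lie far outside this class. Suppose $L$ labels are present independently with probability $1/L$ each. Every API reports all present labels, and reports each absent label independently with probability $1/2$. After one call no label has posterior probability above $2/L$, so no single call looks useful. Yet intersecting $2\log_2L$ outputs gives loss at most $1/L$. This leads to our question: *can an efficient strategy compete with all adaptive strategies, at an overhead that does not grow with the number of labels?*

We propose LabelPace, which scores an API by the *progress* it makes on each label rather than by its immediate accuracy gain. Labels that lag behind get priority. An API is called whenever its weighted progress exceeds its cost times one global price.

**Contributions.** Our upper bounds hold in the known model of Section 3, with independent labels and $M$ hidden states per label. For constant $M$, we come within a factor $1+\gamma$ and an additive $\epsilon$ of the optimal adaptive Jaccard loss using $O(\gamma^{-2}\log(K/\epsilon))$ times the expected budget (Theorem 4.4). Against strategies with a bounded average number of calls, the overhead is only doubly logarithmic in $K$ and $L$ (Theorem 4.3). The key finding is that *adaptivity gives almost no advantage in working on a label until its posterior probability becomes noticeable*. We also prove, under standard complexity assumptions, that the logarithm, the slack $\gamma$ and some restriction on label dependence are each necessary (Theorem 5.1).

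## 2 Related Work

**MLaaS:** We follow Chen et al. (2022) in using Jaccard accuracy, an average budget and a single price. Khalaf et al. (2026) compute optimal adaptive strategies for one binary label by a dynamic program with $3^K$ states. Xu et al. (2026) learn adaptive strategies without our independence assumptions, by a recursion over all subsets of models. To our knowledge, ours is the first polynomial-time guarantee against all adaptive strategies for noisy multi-label APIs whose overhead is independent of $L$.

**Adaptive test selection:** Greedy methods have approximation guarantees for Bayesian testing (Golovin et al., 2010), including under noise (Y. Chen et al., 2015, 2017; Gan et al., 2021). For example, ECED (Y. Chen et al., 2017) handles binary tests that are independent given one of $n$ hidden hypotheses. Its overhead is polylogarithmic in $n$ and grows with the noise. These methods enumerate the hypotheses. In our model $n=M^L$, so enumeration takes exponential time and even a factor $\log n$ is linear in $L$.

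**Multi-label decision theory:** For $M=2$, our model is that of Dawid and Skene (1979) applied to each label. Optimal Jaccard prediction is tractable for independent labels (Quevedo et al., 2012; see Waegeman et al., 2014). That work decodes a given posterior, while we choose which posterior to buy.

**Boosting and information inequalities:** Replacing error by a concave impurity goes back to the analysis of decision trees by Kearns and Mansour (1999). Our capped exponential weights come from smooth boosting (Domingo and Watanabe, 2000; Servedio, 2003). Lemma B.2 is a form of Hellinger subadditivity (Jayram, 2009). Lemma B.3 uses the exponential-moment argument familiar from bounds on selection bias (Russo and Zou, 2016).

## 3 Preliminaries

**Notation.** For distributions $P,Q$, let $h(P,Q)=1-\sum_z\sqrt{P(z)Q(z)}$. Its square root is a metric. We write $\mathrm{TV}$ and $\mathrm{KL}$ for total variation distance and relative entropy. The letter $C$ denotes an absolute constant that may change between lines. Running times count arithmetic operations.

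**Multi-label classification tasks.** An input $x$ is drawn from an arbitrary distribution and has a true label set $Y\subseteq[L]$. The output of any free base service is part of $x$. The loss of a prediction $S$ is the Jaccard distance
$$d(S,Y)=\frac{|S\triangle Y|}{|S\cup Y|},\qquad d(\emptyset,\emptyset)=0.$$
This is a metric, and $1-d$ is the accuracy used by FrugalMCT.

**MLaaS market.** API $k\in[K]$ costs $c_k\ge0$ and can be called once per input. For each label $\ell$ it returns a symbol $Z_{k\ell}$ from an alphabet of size $A$, such as a rounded confidence or "not reported". Our upper bounds assume the following, conditionally on $x$.

1. Each label has a hidden state $U_\ell\in[M]$, where $M\ge2$. These states are independent. Each state is designated *present* or *absent*, and $\ell\in Y$ exactly when $U_\ell$ is present.
2. Given the states, all the $Z_{k\ell}$ are independent, and $Z_{k\ell}$ has law $P^{U_\ell}_{k\ell}$.
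3. The priors and the laws $P^u_{k\ell}$ are known. They may depend arbitrarily on $x$.

Extra states describe shared errors. For example, a present object may be occluded, or an absent one may have a look-alike in the image.

After any sequence of calls, the posterior is a product of distributions $q_\ell$ on $[M]$. We put
$$a_\ell=\sum_{u\text{ present}}q_\ell(u),\qquad v_\ell=\min\{a_\ell,1-a_\ell\},\qquad s=\sum_\ell a_\ell .$$

## 4 LabelPace Framework

LabelPace consists of a progress predictor, a service selector and a label combiner. Proofs appear in the appendix. Fix a tolerance $\epsilon\in(0,1/2]$ and a bound $r\in[1,K]$ on the competitor's average number of calls. Set
$$\eta=\frac{\epsilon^4}{4Mr\ln(eK)},\qquad J_0=\Big\lceil2\ln\frac{6M^2\ln(eL)}{\eta^6}\Big\rceil,\qquad J=M^2(J_0+1)+1 .$$
Then $J=O(\Lambda)$, where
$$\Lambda=M^2\ln\frac{Mr\ln(eK)\ln(eL)}{\epsilon}.$$

### 4.1 Progress prediction

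A label is *faint* if $a_\ell<\eta^5$ and *visible* otherwise. We define the progress $g_{k\ell}\in[0,1]$ of API $k$ on label $\ell$ from the current posterior. States of probability zero are omitted, and $g_{k\ell}=0$ if $v_\ell=0$.

For a visible label, let $\bar P_{k\ell}=\sum_uq_\ell(u)P^u_{k\ell}$ and
$$g_{k\ell}=\min\Big\{1,\ \sum_u\frac{\min\{q_\ell(u),v_\ell\}}{v_\ell}\,h(P^u_{k\ell},\bar P_{k\ell})\Big\}.$$

For a faint label, fix a most likely state $u_0$. It is absent, since its probability is at least $1/M$. For each present state $u$, let $\rho=q_\ell(u)/(q_\ell(u)+q_\ell(u_0))$, and define
$$d^u_{k\ell}=\frac{\mathrm{KL}\big(P^u_{k\ell}\,\|\,\rho P^u_{k\ell}+(1-\rho)P^{u_0}_{k\ell}\big)}{\ln(e/\rho)}\in[0,1],\qquad g_{k\ell}=\sum_{u\text{ present}}\frac{q_\ell(u)}{v_\ell}\,d^u_{k\ell}.$$
Thus evidence about a faint label is measured as a fraction of the evidence it still needs.

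### 4.2 The API selection problem

**Definition 4.1.** A *strategy* $\pi$ sees $x$, calls APIs adaptively, and outputs a label set $S$. It may be randomized and computationally unbounded. Let $\mathrm{loss}(\pi)=\mathbb E\,d(S,Y)$, and let $\mathrm{cost}(\pi)$ be its expected payment. Define $\mathrm{OPT}_r(b)$ as the infimum of the loss over strategies with cost at most $b$ and at most $r$ calls in expectation. Write $\mathrm{OPT}=\mathrm{OPT}_K$.

Expectations include the draw of $x$, so a strategy may move money between inputs. The benchmark $\mathrm{OPT}$ covers every router, cascade and label combiner.

### 4.3 An online algorithm

Given label weights $\omega\in[0,1]^L$, the *score* of API $k$ is
$$\sigma_k(\omega)=\frac1{1+s}\sum_\ell\omega_\ell\,v_\ell\,g_{k\ell}\le 1 .$$

> **Algorithm 1: the strategy $\pi^p$ at price $p>0$, on one input.**
>
> 1. Set a counter $m_\ell=0$ for every label.
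> 2. For each stage $j=-J,\dots,J$, repeat the following.
>    - Set $\omega_\ell=\min\{1,e^{j-m_\ell}\}$.
>    - If no uncalled API has $\sigma_k(\omega)>pc_k$, end the stage.
>    - Otherwise choose any such $k$, add $g_{k\ell}$ to each $m_\ell$, call $k$, and update the posterior.
> 3. Return a set of minimum posterior expected loss.

There are at most $K+2J+1$ iterations, each taking $O(KLMA)$ operations.

**Theorem 4.2.** *Assume the model of Section 3. There is an absolute constant $C_0\ge1$ such that, for every $p>0$ and every strategy with loss $\delta$, cost $b$ and at most $r$ calls in expectation,*
$$\mathrm{loss}(\pi^p)\le\delta+C_0\big(\sqrt{\delta pb}+pb+\epsilon\big),\qquad \mathrm{cost}(\pi^p)\le C_0\Lambda\Big(b+\frac{\delta+\epsilon}{p}\Big).$$

A price near $\gamma^2(\delta+\epsilon)/b$ therefore gives loss $(1+O(\gamma))\delta+O(\epsilon)$ at cost $O(\Lambda b/\gamma^2)$.

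### 4.4 Price selection and label combination

The user knows a budget $B$ but not $\delta$. We simulate $\pi^p$ on unlabeled inputs, drawing API outputs from the model. We then choose the smallest price in a geometric grid whose average simulated cost is at most $B/2$. Appendix A shows how to compute the final label set in $O(L^3)$ operations.

**Theorem 4.3.** *Assume the model of Section 3. Given $B>0$, $\beta\in(0,1)$ and $O((K/\epsilon)\log(\Lambda/(\epsilon\beta)))$ independent unlabeled inputs, one can choose a strategy $\hat\pi$ such that, with probability at least $1-\beta$,*
$$\mathrm{cost}(\hat\pi)\le B\quad\text{and}\quad\mathrm{loss}(\hat\pi)\le(1+\gamma)\,\mathrm{OPT}_r\Big(\frac{\gamma^2B}{C\Lambda}\Big)+\epsilon\quad\text{for all }\gamma\in(0,1].$$
*Training and prediction take time polynomial in $K,L,M,A,1/\epsilon$ and $\log(1/\beta)$.*

The term $\log\log L$ in $\Lambda$ exceeds $\log(K/\epsilon)$ substantially only for enormous $L$. In that regime, sampled lookahead over all future calls takes time polynomial in $L$. Switching to it removes the term.

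**Theorem 4.4.** *Assume the model of Section 3. With the same time and sample bounds as in Theorem 4.3 for $r=K$, one can choose $\hat\pi$ such that, with probability at least $1-\beta$, $\mathrm{cost}(\hat\pi)\le B$ and*
$$\mathrm{loss}(\hat\pi)\le(1+\gamma)\,\mathrm{OPT}\Big(\frac{\gamma^2B}{CM^2\ln(MK/\epsilon)}\Big)+\epsilon\quad\text{for all }\gamma\in(0,1].$$

## 5 Lower Bounds

We now ask which features of Theorem 4.4 are necessary. An *$(\alpha,\gamma)$-approximation* receives the model for a single input, a budget $b$ and a tolerance $\epsilon$. In randomized time polynomial in the model size and $1/\epsilon$, it runs a strategy with cost at most $\alpha b$ and loss at most $(1+\gamma)\mathrm{OPT}(b)+\epsilon$. For fixed $M$ and $\gamma>0$, Theorem 4.4 gives one with $\alpha=O(\log(K/\epsilon))$.

The randomized Exponential Time Hypothesis (ETH) says that randomized algorithms for 3-SAT need time exponential in the number of variables.

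**Theorem 5.1.** *The following hold even with unit costs and binary outputs.*

1. *There is $c>0$ such that, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, there is no $(c\ln(K/\epsilon),\gamma)$-approximation for $M=2$, whatever the value of $\gamma$.*
2. *Under randomized ETH, there is no $(\mathrm{polylog}(KL/\epsilon),0)$-approximation for $M=2$.*
3. *Suppose the model with $M=2$ holds only after conditioning on one unobserved bit, on which the priors and output laws may depend. Under randomized ETH, there is no $(\mathrm{polylog}(KL/\epsilon),1)$-approximation.*

Parts 1 and 2 use an inverse-polynomial $\epsilon$. Part 3 uses $\epsilon=0.1$.

## 6 Conclusion

With independent labels and a bounded hidden state per label, an efficient strategy competes with all adaptive strategies at a budget overhead independent of the vocabulary size. The result is theoretical: we have not run experiments or analyzed errors in a fitted model. We do not claim that the powers of $M$ and $1/\gamma$ are optimal. Whether the overhead must grow with $K$ when $\epsilon$ is constant remains open.

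## References

- A. D. Barbour and P. Hall. On the rate of Poisson convergence. *Math. Proc. Cambridge Philos. Soc.*, 1984.
- D. L. Burkholder. Distribution function inequalities for martingales. *Ann. Probab.*, 1973.
- L. Chen, M. Zaharia and J. Zou. FrugalML: How to use ML prediction APIs more accurately and cheaply. *NeurIPS*, 2020.
- L. Chen, M. Zaharia and J. Zou. Efficient online ML API selection for multi-label classification tasks. *ICML*, 2022.
- Y. Chen, S. H. Hassani, A. Karbasi and A. Krause. Sequential information maximization: When is greedy near-optimal? *COLT*, 2015.
- Y. Chen, S. H. Hassani and A. Krause. Near-optimal Bayesian active learning with correlated and noisy tests. *AISTATS*, 2017.
- A. P. Dawid and A. M. Skene. Maximum likelihood estimation of observer error-rates using the EM algorithm. *Applied Statistics*, 1979.
- C. Domingo and O. Watanabe. MadaBoost: A modification of AdaBoost. *COLT*, 2000.
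- K. Gan, S. Jia and A. Li. Greedy approximation algorithms for active sequential hypothesis testing. *NeurIPS*, 2021.
- D. Golovin, A. Krause and D. Ray. Near-optimal Bayesian active learning with noisy observations. *NeurIPS*, 2010.
- T. S. Jayram. Hellinger strikes back: A note on the multi-party information complexity of AND. *RANDOM*, 2009.
- M. Kearns and Y. Mansour. On the boosting ability of top-down decision tree learning algorithms. *JCSS*, 1999.
- M. Kearns, Y. Mansour and A. Y. Ng. A sparse sampling algorithm for near-optimal planning in large Markov decision processes. *Machine Learning*, 2002.
- H. Khalaf, S. Vithana, K. Talreja, H. Jeong, V. R. Cadambe and F. Calmon. Circuits of LLM classifiers. arXiv:2610.30076, 2026.
- P. Manurangsi. Almost-polynomial ratio ETH-hardness of approximating densest $k$-subgraph. *STOC*, 2017.
- J. R. Quevedo, O. Luaces and A. Bahamonde. Multilabel classifiers with a probabilistic thresholding strategy. *Pattern Recognition*, 2012.
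- R. Raz and S. Safra. A sub-constant error-probability low-degree test, and a sub-constant error-probability PCP characterization of NP. *STOC*, 1997.
- D. Russo and J. Zou. Controlling bias in adaptive data analysis using information theory. *AISTATS*, 2016.
- R. A. Servedio. Smooth boosting and learning with malicious noise. *JMLR*, 2003.
- W. Waegeman, K. Dembczyński, A. Jachnik, W. Cheng and E. Hüllermeier. On the Bayes-optimality of F-measure maximizers. *JMLR*, 2014.
- Z. Xu, X. Xu and D. Zhou. Prediction with foundation models under deployment budgets. arXiv:2611.12466, 2026.

# Appendix

**Outline.** Appendix A describes two subroutines. Appendix B gives general lemmas, then a certificate that stopping is safe, and then the proofs of the theorems.

For $a\in[0,1]^L$, write $Y\sim a$ for a set with independent memberships of probabilities $a_\ell$. Let $|a|=\sum_\ell a_\ell$ and
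$$R(a)=\min_S\mathbb E_{Y\sim a}\,d(S,Y),\qquad w_\ell(a)=\mathbb E_{Y\sim a}\frac1{1+|Y\setminus\{\ell\}|}.$$

## A Technical Details

**Label combiner.** Suppose $i\in S$, $j\notin S$ and $a_j\ge a_i$. Exchanging $i$ for $j$ cannot increase the expected loss. Indeed, after conditioning on the other labels, only outcomes containing exactly one of $i,j$ matter, and the one containing $j$ is at least as likely.

Hence some optimal set is a prefix of the labels in decreasing order of $a_\ell$. For each prefix, the loss depends on the independent counts $|Y\cap S|$ and $|Y\setminus S|$. Their laws are computed by convolution in $O(L^2)$ operations.

**Sampled lookahead.** We use the method of Kearns, Mansour and Ng (2002) to minimize $\mathrm{loss}+p\cdot\mathrm{cost}$ within $\epsilon$. The optimal value after a history $H$ satisfies
$$V(H)=\min\Big\{R(a),\ \min_{k\text{ uncalled}}\big(pc_k+\mathbb E\,V(H,k,Z_k)\big)\Big\}\in[0,1].$$
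APIs with $pc_k>1$ can be discarded. At each decision, evaluate this recursion with every expectation replaced by an average of $n$ fresh samples.

There are at most $2(Kn)^K$ averages. Take $n$ to be a sufficiently large polynomial in $K/\epsilon$. By Hoeffding's inequality, with probability $1-\epsilon/(4K)$ every average of true successor values is within $\epsilon/(4K^2)$ of its mean. Errors add over at most $K$ levels, so the chosen action is then suboptimal by at most $\epsilon/(2K)$. Otherwise it is suboptimal by at most $2$.

Summing over at most $K$ decisions gives total error $\epsilon$. The time is $(eK/\epsilon)^{O(K)}\mathrm{poly}(L,M,A)$.

## B Proofs

### B.1 Helpful Lemmas

**Lemma B.1.** *For $a,a'\in[0,1]^L$:*

1. $1/(1+|a|)\le w_\ell(a)\le3/(1+|a|)$.
2. $|R(a)-R(a')|\le\min\{1,\ 3\|a-a'\|_1/(1+|a|)\}$.
3. $R(a)\ge\sum_\ell\min\{a_\ell,1-a_\ell\}/(4(1+|a|))$.
4. *Suppose $a,a'$ agree outside $F$, are at most $\eta$ on $F$, and have sums $\mu,\mu'$ over $F$. Then $R(a')\le R(a)+3\eta+|\sqrt\mu-\sqrt{\mu'}|$.*

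*Proof.* (1) The lower bound is Jensen's inequality. With $s_-=|a|-a_\ell$,
$$w_\ell=\int_0^1\mathbb E\,t^{|Y\setminus\{\ell\}|}dt\le\int_0^1e^{-(1-t)s_-}dt\le\min\{1,1/s_-\}\le\frac3{2+s_-}.$$

(2) Couple $Y\sim a$ and $Y'\sim a'$ independently across labels, with disagreement probabilities $|a_\ell-a'_\ell|$. A disagreement at $\ell$ contributes at most $1/(1+|Y\setminus\{\ell\}|)$ to $d(Y,Y')$. Apply (1) and the triangle inequality.

(3) For independent $Y,Y'\sim a$, the triangle and Jensen inequalities give
$$2R(a)\ge\mathbb E\,d(Y,Y')\ge\sum_\ell\frac{2a_\ell(1-a_\ell)}{1+2|a|}.$$
Now use $a_\ell(1-a_\ell)\ge\frac12\min\{a_\ell,1-a_\ell\}$.

(4) Let $S$ be optimal for $a$. If $S\ne\emptyset$, then
$$d(S\setminus F,Y)\le d(S,Y)+|S\cap F\cap Y|/|S|,$$
so deleting $F$ costs at most $\eta$ in expectation. The loss of $S\setminus F$ depends on $Y\cap F$ only through its size.

A sum of independent Bernoulli variables with means at most $\eta$ is within total variation $\eta$ of the Poisson law with the same mean (Barbour and Hall, 1984). Poisson laws with means $\mu,\mu'$ have $h=1-e^{-(\sqrt\mu-\sqrt{\mu'})^2/2}$. Since $\mathrm{TV}\le\sqrt{2h}$, the claim follows. ∎

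**Lemma B.2.** *A decision tree reads each of several independent variables at most once. Variable $k$ has law $P_k$ or $Q_k$ under two hypotheses, and is read with probability $\theta_k$ or $\theta'_k$, respectively. The laws $P,Q$ of the leaf satisfy*
$$\mathrm{TV}(P,Q)^2\le36\sum_k\min\{\theta_k,\theta'_k\}\,h(P_k,Q_k).$$

*Proof.* Cut each path at the first node $\nu$ whose two probabilities $P(\nu),Q(\nu)$ differ by a factor greater than $2$. Let $\tilde P,\tilde Q$ be the leaf laws of the cut tree. Telescoping gives
$$h(\tilde P,\tilde Q)=\sum_{\nu\text{ internal}}\sqrt{P(\nu)Q(\nu)}\;h(P_{k(\nu)},Q_{k(\nu)})\le\sqrt2\sum_k\min\{\theta_k,\theta'_k\}h(P_k,Q_k).$$
At a cut node, $\min\{P(\nu),Q(\nu)\}\le|P(\nu)-Q(\nu)|$. Therefore
$$\mathrm{TV}(P,Q)\le\mathrm{TV}(\tilde P,\tilde Q)+\sum_{\nu\text{ cut}}\min\{P(\nu),Q(\nu)\}\le3\,\mathrm{TV}(\tilde P,\tilde Q)\le3\sqrt{2h(\tilde P,\tilde Q)}.\qquad∎$$

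### B.2 A Stopping Certificate

Throughout this subsection, fix an input, a product posterior $q$, and an arbitrary strategy that continues from $q$ using the uncalled APIs. Let $\delta$ be its expected loss and $\theta_k$ its probability of calling $k$. Put $\bar r=\sum_k\theta_k$. Its random seed is included in the history.

Unprimed quantities refer to $q$, and primed ones to the final posterior. Let $F$ be the set of labels that are faint at $q$. For $\omega\in[0,1]^L$, put
$$G_\omega=\frac{\sum_\ell\omega_\ell v_\ell}{1+s},\qquad\Gamma_\omega=\sum_k\theta_k\sigma_k(\omega),\qquad\xi=\sqrt\eta+\eta\bar r\ln(eK).$$

A label in $F$ *crosses* when its posterior probability of being present first exceeds $\eta$. For a present state $u$, let $y_{\ell u}(t)$ be its posterior after $t$ calls if $\ell$ has not crossed, and zero otherwise. Let $y_\ell$ be the final value of $\sum_u y_{\ell u}$. Since posteriors are martingales,
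$$\kappa_\ell:=a_\ell-\mathbb E\,y_\ell=\mathbb E(a'_\ell-y_\ell)=\Pr(\ell\in Y,\ \ell\text{ crosses}).$$

The next lemma says that adaptivity cannot concentrate much posterior mass on labels that have not crossed.

**Lemma B.3.** *Let $X(t)=\sum_{\ell\in F}\sum_{u\text{ present}}\alpha_{\ell u}y_{\ell u}(t)$, with fixed $\alpha_{\ell u}\in[0,1]$. Put $\mu=X(0)$, and let $X$ be the value at a stopping time. For every event $E$ of probability $\theta$,*
$$\mathbb E[X\mathbb 1_E]\le2\theta\big(\mu+\eta\ln(1/\theta)\big).$$
*Moreover, $\mathbb E(X-\mu)_+\le2\sqrt{\eta\mu}$.*

*Proof.* The contribution $X_\ell$ of each label is a supermartingale in $[0,\eta]$. Given the history, the next values of the $X_\ell$ are independent. Hence $\prod_\ell(1+\lambda X_\ell/\eta)$ is a supermartingale for $\lambda\in(0,1]$.

Since $(1+\lambda)^z\le1+\lambda z$ on $[0,1]$, we get $\mathbb E(1+\lambda)^{X/\eta}\le e^{\lambda\mu/\eta}$. Apply Jensen's inequality conditionally on $E$, and use $\ln(1+\lambda)\ge\lambda/(1+\lambda)$:
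$$\mathbb E[X\mathbb 1_E]\le(1+\lambda)\,\theta\Big(\mu+\frac\eta\lambda\ln\frac1\theta\Big).$$
Taking $\lambda=1$ gives the first claim. Taking $E=\{X>\mu\}$ gives $\mathbb E(X-\mu)_+\le\lambda\mu+\eta/\lambda$. If $\mu\ge\eta$, choose $\lambda=\sqrt{\eta/\mu}$. Otherwise use $\mathbb EX\le\mu\le\sqrt{\eta\mu}$. ∎

**Lemma B.4.** *For $\ell\notin F$, we have $\mathbb E|a'_\ell-a_\ell|\le17\,v_\ell\big(\sum_k\theta_kg_{k\ell}\big)^{1/2}$.*

*Proof.* Drop the index $\ell$ and assume $v>0$. Let $\mathbb P_u$ be the transcript law given $U_\ell=u$, and $\theta^u_k$ the corresponding call probability. Of the two classes of states, present and absent, let $u$ range over one of mass $v$ and $u'$ over the other. Bayes' rule gives
$$\mathbb E|a'-a|\le2\sum_{u,u'}q(u)q(u')\,\mathrm{TV}(\mathbb P_u,\mathbb P_{u'}).$$

Fixing the seed and all outputs on other labels turns the strategy into a decision tree on the outputs for $\ell$. Apply Lemma B.2 and average, using concavity of the square root and of the minimum. Cauchy–Schwarz then gives
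$$\mathbb E|a'-a|\le12\Big(v\sum_kB_k\Big)^{1/2},\qquad B_k=\sum_{u,u'}q(u)q(u')\min\{\theta^u_k,\theta^{u'}_k\}\,h(P^u_k,P^{u'}_k).$$

Since $\theta_k$ is the $q$-average of the conditional call probabilities,
$$\sum_{u'}q(u')\min\{\theta_k^u,\theta_k^{u'}\}\le\theta_k,\qquad q(u')\sum_uq(u)\min\{\theta_k^u,\theta_k^{u'}\}\le\theta_k\min\{q(u'),v\}.$$
The first bound and $h\le1$ give $B_k\le\theta_kv$. Both bounds, together with
$$h(P^u_k,P^{u'}_k)\le2h(P^u_k,\bar P_k)+2h(P^{u'}_k,\bar P_k),$$
give $B_k\le2\theta_k\sum_{i\in[M]}\min\{q(i),v\}\,h(P^i_k,\bar P_k)$. Thus $B_k\le2\theta_kvg_k$, and $12\sqrt2<17$. ∎

**Lemma B.5.** *We have $\frac1{1+s}\sum_{\ell\in F}\omega_\ell\kappa_\ell\le20\Gamma_\omega+22\xi$.*

*Proof.* Fix $\ell\in F$ and stop the strategy if $\ell$ crosses. For a present state $u$, let $E_u$ be the event that $\ell$ crosses and $u$ then has posterior at least $\eta/(2M)$. At a crossing, such states carry at least half of the present mass. Writing $\mathbb P_u$ for the stopped transcript law given $U_\ell=u$,
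$$\kappa_\ell\le2\sum_{u\text{ present}}q_\ell(u)\,\mathbb P_u(E_u).\tag{B.1}$$

Fix $u$ with $q_\ell(u)>0$, and take $u_0,\rho$ from Section 4.1. Then $\rho\le M\eta^5\le\eta^4$. On $E_u$, the likelihood ratio of $u$ to $u_0$ is at least $\frac\eta{2M}\cdot\frac{1-\rho}\rho$. Hence
$$\mathbb P_{u_0}(E_u)\le4M\rho/\eta\le\rho/\eta^2 .$$

Let $\mathbb Q$ be the stopped transcript law when the outputs on $\ell$ are drawn independently from $\rho P^u_{k\ell}+(1-\rho)P^{u_0}_{k\ell}$. The strategy stops on any transcript that is impossible in the model. Under $u_0$ it makes at most $M\bar r$ calls in expectation, and each call can be coupled with $\mathbb Q$ except with probability $\rho$. Thus
$$\mathbb Q(E_u)\le\rho(\eta^{-2}+M\bar r).$$
Put $t=\frac14\ln(1/\rho)\ge1$. Then $e^t\mathbb Q(E_u)\le\eta(1+\bar r)$ and $\ln(e/\rho)\le5t$.

Let $z^u_{k\ell}$ be the probability under $\mathbb P_u$ that $k$ is called. The variational formula and chain rule for relative entropy give
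$$t\,\mathbb P_u(E_u)\le\mathrm{KL}(\mathbb P_u\|\mathbb Q)+e^t\mathbb Q(E_u),\qquad\mathrm{KL}(\mathbb P_u\|\mathbb Q)=\ln(e/\rho)\sum_kz^u_{k\ell}d^u_{k\ell}.$$
Therefore
$$\mathbb P_u(E_u)\le5\sum_kz^u_{k\ell}d^u_{k\ell}+\eta(1+\bar r).\tag{B.2}$$

Now return to the unstopped strategy. Let $t_k$ be the time just before it calls $k$, or the final time if it never does. Then
$$q_\ell(u)z^u_{k\ell}=\mathbb E[y_{\ell u}(t_k)\mathbb 1_{k\text{ called}}].$$
Lemma B.3 with $\alpha_{\ell u}=\omega_\ell d^u_{k\ell}$ yields
$$\sum_{\ell\in F}\sum_u\omega_\ell q_\ell(u)z^u_{k\ell}d^u_{k\ell}\le2\theta_k\Big(\sum_{\ell\in F}\omega_\ell v_\ell g_{k\ell}+\eta\ln\frac1{\theta_k}\Big).$$
Combine this with (B.1), (B.2) and $\sum_k\theta_k\ln(1/\theta_k)\le\bar r\ln K+1$. ∎

**Lemma B.6 (certificate).** *Write $\mathbf 1$ for the all-ones weight vector. For every $\omega\in[0,1]^L$,*
$$G_\omega\le C(\delta+\Gamma_\omega+\xi),\tag{B.3}$$
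$$R(a)\le\delta+C\big(\sqrt{\delta\Gamma_{\mathbf 1}}+\Gamma_{\mathbf 1}+\xi\big).\tag{B.4}$$

*Proof.* Note that $\delta\ge\mathbb ER(a')$. Define
$$D_\omega=\frac1{1+s}\Big[\sum_{\ell\notin F}\omega_\ell|a'_\ell-a_\ell|+\Big(\sum_{\ell\in F}\omega_\ell(a_\ell-y_\ell)\Big)_++\sum_{\ell\in F}\omega_\ell(a'_\ell-y_\ell)\Big].$$
The last sum has mean $\sum_F\omega_\ell\kappa_\ell$. By the identity $z_+=z+(-z)_+$ and Lemma B.3, the middle term has mean at most $\sum_F\omega_\ell\kappa_\ell+2\sqrt{\eta s}$. Lemmas B.4 and B.5 and Cauchy–Schwarz give
$$\mathbb ED_\omega\le17\sqrt{G_\omega\Gamma_\omega}+40\Gamma_\omega+45\xi.\tag{B.5}$$

*Step 1: proof of (B.3).* We have $v'_\ell\ge v_\ell-|a'_\ell-a_\ell|$ for all labels, and $v'_\ell\ge y_\ell$ on $F$. Hence
$$\frac{\sum_\ell\omega_\ell v'_\ell}{1+s}\ge G_\omega-D_\omega .$$
By Markov's inequality, $1+s'\le2(1+s)$ with probability at least $1/2$. On that event, Lemma B.1(3) gives $R(a')\ge(G_\omega-D_\omega)/8$. So $G_\omega\le16\delta+2\mathbb ED_\omega$. Substitute (B.5) and solve for $G_\omega$.

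*Step 2: proof of (B.4).* Put $\mu=\sum_Fa_\ell$, $\tilde\mu=\sum_Fy_\ell$ and $W=(\mu-\tilde\mu)_+$. Define two vectors that equal $a$ outside $F$. On $F$, set
$$a^{(1)}_\ell=a_\ell\min\{1,\tilde\mu/\mu\},\qquad a^{(2)}_\ell=y_\ell .$$
If $\mu=0$, take both vectors equal to $a$. Parts (2), (4) and (2) of Lemma B.1 give, in turn,
$$R(a)\le R(a^{(1)})+\frac{3W}{1+s},$$
$$R(a^{(1)})\le R(a^{(2)})+3\eta+(\sqrt{\tilde\mu}-\sqrt\mu)_+,$$
$$R(a^{(2)})\le R(a')+\min\Big\{1,\frac{3\|a^{(2)}-a'\|_1}{1+s-W}\Big\}\le R(a')+\frac{3\|a^{(2)}-a'\|_1+W}{1+s}.$$
For $\mu>0$, Lemma B.3 gives $\mathbb E(\sqrt{\tilde\mu}-\sqrt\mu)_+\le\mathbb E(\tilde\mu-\mu)_+/(2\sqrt\mu)\le\sqrt\eta$. For $\mu=0$ this term vanishes. Adding the three inequalities,
$$R(a)\le\delta+4\mathbb ED_{\mathbf 1}+4\sqrt\eta .$$
Now apply (B.5) and (B.3) with $\omega=\mathbf 1$. ∎

### B.3 Proof of Theorem 4.2

All processes now refer to the run of Algorithm 1, and $w_\ell=w_\ell(a)$. The weight $w_\ell$ is a martingale that depends only on the other labels. Given the history, its next value is independent of the next $q_\ell$. Hence $w_\ell f(q_\ell)$ is a supermartingale whenever $f(q_\ell)$ is a nonnegative one. This applies to $a_\ell$ and, by concavity, to $v_\ell$.

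We first show that labels with large counters carry little uncertainty.

**Lemma B.7.** *At termination, $T=\frac1{1+s}\sum_\ell v_\ell\mathbb 1_{m_\ell>J}$ satisfies $\mathbb ET\le\eta$.*

*Proof.* Fix $x$. Associate with each label at most $M+M^2/4\le M^2$ indices $i$, of two kinds.

- For each state $u$, let $f_i=\sqrt{q_\ell(u)}$ and $\mu_i=\min\{q_\ell(u),v_\ell\}$. This index is *active* when $\ell$ is visible.
- For each present $u$ and absent $u_0$, let $f_i=q_\ell(u)\ln(e/\rho)$ and $\mu_i=q_\ell(u)$, with $\rho$ as in Section 4.1. This index is *active* when $\ell$ is faint and $u_0$ is its chosen most likely state.

By Bayes' rule, a call to $k$ multiplies $f_i$ in expectation by $1-d_i$. Here $d_i=h(P^u_{k\ell},\bar P_{k\ell})$ for the first kind, and $d_i$ is given by the formula for $d^u_{k\ell}$ for the second. Set $f_i=d_i=0$ when $q_\ell(u)=0$. In particular, each $f_i$ is a supermartingale. Active indices satisfy $\mu_i\le\min\{f_i,v_\ell\}$, and
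$$v_\ell g_{k\ell}\le\sum_{i\text{ active}}\mu_id_i .$$

Let $n_i$ be the sum of $d_i$ over earlier calls at which $i$ was active. Since $(1-d)e^{d/2}\le1-d/2$ on $[0,1]$, the process $w_\ell f_ie^{n_i/2}$ is a supermartingale. At an active call it loses at least a fraction $d_i/2$ in expectation. Summing from the first activation time $\tau_i$,
$$\mathbb E\sum_{\text{active calls}}w_\ell f_ie^{n_i/2}d_i\le2\,\mathbb E\big[(w_\ell f_i)(\tau_i)\mathbb 1_{\tau_i<\infty}\big]\le\frac2{\eta^5}\Big[w_\ell a_\ell\ln\frac e{a_\ell}\Big]_{\text{initial}}.\tag{B.6}$$
For the first kind, the last step uses $f_i\le1\le a_\ell/\eta^5$ at time $\tau_i$, and optional stopping for $w_\ell a_\ell$. For the second kind, it uses optional stopping for $w_\ell f_i$, and $f_i\le a_\ell\ln(e/a_\ell)$.

Let $N_\ell$ be the sum of $(\mu_i/v_\ell)d_i$ over calls and active indices with $n_i>J_0$, taking terms with $v_\ell=0$ to be zero. The remaining terms contribute at most $J_0+1$ per index. So $m_\ell\le M^2(J_0+1)+N_\ell$, and $m_\ell>J$ implies $N_\ell>1$.

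Each increment of $N_\ell$ is known before its call, and $w_\ell v_\ell$ is a supermartingale. Therefore
$$\mathbb ET\le\sum_\ell\mathbb E[w_\ell v_\ell N_\ell]\le\sum_{\ell,i}\mathbb E\sum_{\text{active calls}}w_\ell\mu_id_i\mathbb 1_{n_i>J_0}\le\frac{6M^2\ln(eL)}{\eta^5}\,e^{-J_0/2}\le\eta .$$
The third inequality uses (B.6), Lemma B.1(1) and $\sum_\ell a_\ell\ln(e/a_\ell)\le(1+s)\ln(eL)$. ∎

We now prove the theorem in three steps.

*Step 1: the certificate applies at the end of each stage.* Run the competitor on the same input and API outputs, with an independent seed. Condition on the algorithm's history $H$ at the end of a stage. Outputs already bought are then constants, so the competitor is a strategy continuing from the current posterior.

Let $\delta_H$ be its conditional loss. Let $b_H$ and $\bar r_H$ be its conditional expected cost and number of calls among the uncalled APIs. Then $\mathbb E\delta_H=\delta$, $\mathbb Eb_H\le b$ and $\mathbb E\bar r_H\le r$. The choice of $\eta$ gives $\mathbb E\xi\le\epsilon^2$.

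Because the stage has ended, $\Gamma_\omega\le pb_H$. By (B.3),
$$\mathbb EG_\omega\le C(\delta+pb+\epsilon^2).\tag{B.7}$$

*Step 2: cost.* Let $\psi(t)=e^t$ for $t\le0$ and $\psi(t)=1+t$ for $t\ge0$. Then $\omega_\ell=\psi'(j-m_\ell)$. For $g\in[0,1]$,
$$\psi(t)-\psi(t-g)\ge g\psi'(t)/e,\qquad\psi(t+1)-\psi(t)\le e\psi'(t).$$
Consider the nonnegative potential
$$\Psi=\sum_\ell w_\ell v_\ell\,\psi(j-m_\ell).$$
By Lemma B.1(1), it starts at no more than $3e^{-J}\le\epsilon$.

The counter increments are fixed before a call, and each $w_\ell v_\ell$ is a supermartingale. Thus calling $k$ lowers $\Psi$ in conditional expectation by at least $\sigma_k(\omega)/e\ge pc_k/e$. Each of the $2J$ stage changes raises $\Psi$ by at most $3eG_\omega$. Summing and using (B.7),
$$\frac pe\,\mathrm{cost}(\pi^p)\le\epsilon+CJ(\delta+pb+\epsilon^2).$$
This is the cost bound.

*Step 3: loss.* In the last stage, $\omega_\ell=1$ unless $m_\ell>J$. Hence $\Gamma_{\mathbf 1}\le pb_H+\bar r_HT$ at termination. Since $R(a)\le1$, inequality (B.4) remains true with $\Gamma_{\mathbf 1}$ replaced by $pb_H+\min\{1,\bar r_HT\}$. By Lemma B.7,
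$$\mathbb E\min\{1,\bar r_HT\}\le\mathbb E\sqrt{\bar r_HT}\le\sqrt{r\eta}\le\epsilon^2 .$$
Taking expectations in (B.4) and applying Cauchy–Schwarz,
$$\mathrm{loss}(\pi^p)=\mathbb ER(a)\le\delta+C\Big(\sqrt{\delta(pb+\epsilon^2)}+pb+\epsilon^2\Big).$$
This implies the loss bound, because $\delta\le1$. ∎

### B.4 Proofs of Theorems 4.3 and 4.4

Use the prices $2^i\epsilon/B$ for $0\le i\le\lceil\log_2(16C_0\Lambda/\epsilon)\rceil$. A price *passes* if its average simulated cost is at most $B/2$. Choose the smallest passing price $\hat p$, and make no calls if none passes.

Scores are at most $1$, so the payment on any input is at most $K/p\le KB/\epsilon$. By multiplicative Chernoff bounds and a union bound, the stated sample size ensures two facts with probability $1-\beta$. Every price of true cost at most $B/4$ passes, and every price of true cost above $B$ fails. On this event the budget is respected.

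Consider any $\gamma\in(0,1]$ and any competitor with loss $\delta$, at most $r$ expected calls and cost $b\le\gamma^2B/(C_1\Lambda)$. Here $C_1\ge8C_0$ is a large constant. Put $p^*=8C_0\Lambda(\delta+\epsilon)/B$. The grid contains a price in $[p^*,2p^*]$, and its cost is at most $B/4$ by Theorem 4.2. Hence $\hat p\le2p^*$, and
$$\hat pb\le16C_0\gamma^2(\delta+\epsilon)/C_1 .$$
For large $C_1$, Theorem 4.2 gives loss at most $\delta+\gamma(\delta+\epsilon)+C_0\epsilon$. Run the procedure with $\epsilon/(C_0+1)$ in place of $\epsilon$, and take the infimum over competitors. This proves Theorem 4.3.

For Theorem 4.4, take $r=K$. If $\ln(eL)\le K\ln(eK/\epsilon)$, then $\Lambda=O(M^2\ln(MK/\epsilon))$ and Theorem 4.3 applies.

Otherwise $(eK/\epsilon)^K\le eL$, so the sampled lookahead of Appendix A takes polynomial time. Against every competitor it satisfies
$$\mathrm{loss}+p\cdot\mathrm{cost}\le\delta+pb+\epsilon .$$
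This implies both bounds of Theorem 4.2 with $\Lambda$ replaced by $1$. It also pays at most $K/p$ on each input, so the same price selection applies. ∎

To obtain the approximation mentioned in Section 5, take $\beta=\epsilon/K$. The failure event then adds $O(B)$ to the expected cost and at most $\epsilon$ to the expected loss.

### B.5 Proof of Theorem 5.1

Symbols introduced in this subsection are local to it.

**Part 1.** Set Cover is NP-hard to approximate within $c'\ln N$ for some $c'>0$, where $N$ counts sets and elements (Raz and Safra, 1997). Make each element a label with prior $1/2$. Make each set an API that reveals exactly which of its labels are present.

If the optimal cover has size $b$, then $\mathrm{OPT}(b)=0$. A run that leaves any element uncovered has conditional loss at least $1/(2N)$. With $\epsilon=1/(8N)$, an $(\alpha,\gamma)$-approximation therefore buys a cover with probability at least $3/4$. By Markov's inequality, it buys one of size at most $2\alpha b$ with probability at least $1/4$. Try every $b$ and repeat. Since $\ln(K/\epsilon)=O(\ln N)$, a small enough $c$ gives $\mathrm{NP}\subseteq\mathrm{BPP}$.

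**The gap problem for parts 2 and 3.** Manurangsi (2017) shows that, under ETH, no polynomial-time algorithm distinguishes the following cases for an $n$-vertex graph with edge set $E$. Here $m=\binom k2$, and $\tau=n^{-1/(\log\log n)^{c''}}$ for an absolute constant $c''$.

- YES: the graph has a $k$-clique.
- NO: every $k$ vertices span at most $\tau m$ edges.

The same reduction excludes randomized algorithms under randomized ETH. We may assume $|E|\ge m\ge100$. In the NO case, averaging over $k$-subsets shows that any vertex set $S$ spans
$$e(S)\le2\tau m(1+|S|/k)^2\tag{B.8}$$
edges. Both reductions use one API per vertex and $b=k$. They have $KL/\epsilon=\mathrm{poly}(n)$, so a polylogarithmic $\alpha$ satisfies $\sqrt\tau(1+\alpha)=o(1)$.

**Part 2.** Give each edge $n^{10}$ labels, each with prior $p_0=1/(n^{10}|E|)$. Each endpoint of the edge reports such a label always if it is present, and with probability $\beta=n^{-3}$ if it is absent. Other APIs say nothing about it. These posteriors never exceed $\zeta=p_0/\beta^2$. Put $\Delta=\sqrt{\zeta m/|E|}$, so that $\zeta\le\Delta/n^2$.

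Add a label $*$ with prior $1/e$, on which no API reports. Rounding this prior within $\zeta$ changes the optimal posterior losses by $O(\zeta)$.

Let $\mu$ be the total posterior mass of the edge labels. It is a martingale starting at $1$. The labels' increments are conditionally independent, so $\mathrm{Var}(\mu)\le\zeta$. By the proof of Lemma B.1(4), up to error $O(\zeta)$ we may predict either $\emptyset$ or $\{*\}$ and treat the number of present edge labels as Poisson. The two accuracies are
$$f_0(\mu)=(1-e^{-1})e^{-\mu},\qquad f_1(\mu)=e^{-1}(1-e^{-\mu})/\mu .$$
They agree at $\mu=1$, have different slopes there, and have bounded second derivatives on $[0,\infty)$. By Taylor's theorem, the best loss available to any calling rule is
$$R_0-c_0\,\mathbb E|\mu-1|+O(\zeta),\tag{B.9}$$
where $R_0$ and $c_0>0$ are absolute constants.

In the YES case, call the clique. Each label observed twice has posterior variance at least $p_0\zeta/4$. Thus $\mu-1$ is a sum of independent centered terms bounded by $\zeta$, with variance $V\ge\Delta^2/4\ge\zeta^2$. Its fourth moment is at most $4V^2$. Hölder's inequality gives $\mathbb E|\mu-1|\ge\sqrt V/2\ge\Delta/4$.

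In the NO case, consider any rule that calls a random set $S$ with $\mathbb E|S|\le\alpha k$. Let $\langle\mu\rangle$ be the sum of the conditional variances of the increments of $\mu$. First observations of labels contribute at most $\beta\zeta\le\Delta^2/n$ in total. A second observation contributes at most $\zeta$ times the label's current posterior.

By Chebyshev's inequality and a union bound, except with probability $n^{-5}$, the labels of every edge have total posterior at most $2/|E|$ given either endpoint's output alone. In that case
$$\langle\mu\rangle\le\Delta^2\big(1/n+2e(S)/m\big).$$
In all cases $\langle\mu\rangle\le2n^5\Delta^2$. The martingale inequality $\mathbb E|\mu-1|\le C\,\mathbb E\langle\mu\rangle^{1/2}$ (Burkholder, 1973) and (B.8) give
$$\mathbb E|\mu-1|\le C\Delta\big(n^{-1/2}+\sqrt\tau(1+\alpha)\big)=o(\Delta).$$

Take a rational $\epsilon$ between $c_0\Delta/32$ and $c_0\Delta/16$. By (B.9), an $(\alpha,0)$-approximation has loss at most $R_0-c_0\Delta/8$ in the YES case, and at least $R_0-o(\Delta)$ in the NO case. Polynomially many simulations distinguish the two.

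**Part 3.** Let $\Theta$ be a uniform hidden bit. Create disjoint blocks $B_0,B_1$ of $n^4$ labels each. Block $B_\Theta$ is present, the other is absent, and no API reports on them.

Each edge $\{i,j\}$ with $i<j$ has one further label, whose indicator $b_{ij}$ is an independent uniform bit. API $i$ reports $b_{ij}$. API $j$ reports $b_{ij}\oplus\Theta$, flipped independently with probability $(1-\beta)/2$, where $\beta=4/\lfloor\sqrt m\rfloor$. Given $\Theta$, this is the model with $M=2$. Also $d(Y,B_\Theta)\le n^{-2}$.

In the YES case, calling the clique gives $m$ independent votes for $\Theta$. Their majority errs with probability at most $e^{-8}$. Hence $\mathrm{OPT}(k)\le0.01$, and an $(\alpha,1)$-approximation with $\epsilon=0.1$ has loss at most $0.12$.

In the NO case, stop the strategy if it is about to exceed $10\alpha k$ calls. This changes its loss by at most $0.1$. The first report on an edge is uniform under either value of $\Theta$, and the second contributes $O(\beta^2)$ to the relative entropy. By (B.8), the two transcript laws have relative entropy $O(\tau(1+\alpha)^2)=o(1)$.

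Every prediction $S$ satisfies $d(S,B_0)+d(S,B_1)\ge1$. The original strategy therefore has loss at least $0.4-o(1)$, and simulation again distinguishes the two cases. ∎
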